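# Approximation Thresholds for Set Cover in the MPC Model under the 1-vs-2 Cycles Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Pai, Pemmaraju, and Sobel (ICDCN 2025) gave fast $O(\log n)$-approximation algorithms for Set Cover in the Massively Parallel Computation (MPC) model. This model does not charge for local computation, so NP-hardness does not rule out a better factor. Let $N$ be the number of sets plus the number of elements. Assuming the 1-vs-2 cycles conjecture, we prove that no constant factor is achievable in $o(\log N)$ rounds with linear memory per machine.

With memory $N^{1+\delta}\operatorname{polylog}N$, for constant $0<\delta<1$, we locate the threshold exactly. The factor $\lceil 1/\delta\rceil+o(1)$ is achievable in $O(1)$ rounds using exponential local time. Under the conjecture, no constant below $\lceil 1/\delta\rceil$ is achievable in $o(\log N)$ rounds. The lower bounds allow randomization, all-to-all communication, and any polynomial number of machines. They come from a PCP-based reduction that stores a table in the edges of a Set Cover instance with polynomially fewer nodes than the table has bits.

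**Keywords:** Set Cover, Massively Parallel Computation, Hardness of Approximation

## 1 Introduction

We study which approximation factors are achievable for SetCover in the MPC model. Consider an instance with $n$ elements and $m$ sets, and let $N=n+m$. Ji, Pai, Pemmaraju, and Sobel [20] compute an $O(\log n)$-approximation. Up to $\operatorname{poly}\log\log N$ factors, they use $\log^{1.5}N$ rounds with low memory and $\log N$ rounds with linear memory.

A logarithmic factor is the usual target because improving on $\ln n$ is NP-hard [13]. That argument does not apply in MPC. A machine with $N$ words has room to enumerate all candidate covers, and its only handicap is that it sees few of the edges.

The standard source of MPC lower bounds, the 1-vs-2 cycles conjecture, does not apply directly either. It concerns machines with strongly sublinear memory, and a cycle on $N$ nodes fits in one linear-memory machine. We show that the conjecture nevertheless determines the approximability of SetCover on much larger machines.

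**Theorem (Informal Main Result).** *Assume the 1-vs-2 cycles conjecture, and fix constants $0<\delta<1$ and $\epsilon>0$. No $o(\log N)$-round MPC algorithm approximates SetCover*

- *within a constant factor, using $N\operatorname{polylog}N$ words per machine, or*
- *within $\lceil 1/\delta\rceil-\epsilon$, using $N^{1+\delta}\operatorname{polylog}N$ words per machine.*

*In the second setting, the factor $\lceil 1/\delta\rceil+o(1)$ is achievable in $O(1)$ rounds, unconditionally, using exponential local time.*

For example, with $N^{1.4}$ words per machine, the factor $3.01$ takes $O(1)$ rounds. Under the conjecture, the factor $2.99$ cannot be reached in $o(\log N)$ rounds.

The same reduction gives evidence against slower algorithms. Substantially improving the factors of [20], in any number of rounds, would give a comparably fast algorithm for $k$-Clique with growing $k$, on polynomially many machines that are each too small to hold the graph. Section 2.3 gives the parameters.

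### 1.1 SetCover in the MPC Model

An instance consists of a ground set of $n$ elements and an indexed collection of $m$ subsets whose union is the ground set. It is given as the edge list of its bipartite incidence graph. We write $\mathrm{OPT}$ for the minimum size of a cover.

Each machine stores $W$ words of $O(\log N)$ bits, and sends and receives at most $W$ words per round. As in [20], the *low-memory*, *linear-memory*, and *superlinear-memory* regimes have $W=\Theta(N^\delta)$, $\Theta(N)$, and $\Theta(N^{1+\delta})$ respectively.

Throughout, algorithms use polynomially many machines, have no limit on local time, and succeed with probability at least $2/3$. Round bounds $T(N)\ge1$ are taken to be nondecreasing. Sorting, summing, and replicating data of total size $\operatorname{poly}(W)$ take $O(1)$ rounds [16, 23]. We use the conjecture in its standard form (see [9, 23]).

**Conjecture (1-vs-2 cycles).** *For every constant $\delta<1$, no MPC algorithm with $O(V^\delta)$ words per machine and $\operatorname{poly}(V)$ machines distinguishes, with high probability, one $V$-vertex cycle from two $V/2$-vertex cycles in $o(\log V)$ rounds.*

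## 2 Technical Contributions

### 2.1 Storing a Table in the Edges

A graph with $N$ nodes can carry far more than $N$ bits. Suppose that a problem on an $L$-bit table reduces to SetCover with $N\approx L^{\alpha/(\alpha+1)}$. For $\delta<1/\alpha$, a memory of $N^{1+\delta}$ is then strongly sublinear in $L$, and the conjecture becomes usable.

We arrange the table as a matrix with about $\lambda^\alpha$ rows and $\lambda$ columns. Roughly, sets correspond to rows and elements to $\alpha$-tuples of columns. A small cover describes a computation that makes $L^{\Omega(1)}$ lookups in the table, such as a long walk along a cycle.

Such a computation can be falsified at a single lookup, which would barely affect the size of the cover. We therefore replace the table by its low-degree extension and read it along a curve. One false lookup then forces most lookups to be false. We apply the PCP theorem only to the values on the curve, so its polynomial overhead does not apply to the table.

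### 2.2 Amplifying the Gap without Enlarging the Instance

The resulting gap is a small constant. Ordinary $r$-fold parallel repetition would amplify it, but would raise the numbers of rows and columns to the power $r$.

We instead repeat only short *hashes* of the labels. A small cover selects few labels for a typical variable, so a hash value usually identifies at most one of them. Each of the $r$ constraints can then be checked separately, by clauses that each name a single column. An element combines $\alpha$ such clauses. The universe thus has size about $\lambda^\alpha$, and cheating costs a factor of about $\alpha+1$. These two quantities give the exact threshold.

### 2.3 Main Results

Theorem 4.5 is the reduction. Theorem 5.3 derives the lower bounds from the conjecture, and Theorem 6.1 gives the matching algorithm.

We also prove the following unconditional implications (Theorems 5.3 and 5.5). In each row, a $T(N)$-round algorithm for SetCover gives an $O(T(I^2))$-round algorithm for $k$-Clique on graphs with $I$ edges. Here $\gamma>0$ is a constant that depends on the parameters of the row.

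| SetCover memory | Approximation factor | Clique size $k$ | Clique memory |
|---|---|---|---|
| $N^\delta$, any $\delta<1$ | $\log N/(\log\log N)^4$ | $\operatorname{polylog}I$ | $I^{1-\gamma}$ |
| $N\operatorname{polylog}N$ | any constant | up to $I^\gamma$ | $I^{1-\gamma}$ |
| $N\operatorname{polylog}N$ | $\sqrt{\log N}/(\log\log N)^2$ | $\operatorname{polylog}I$ | $I/2^{\sqrt{\log I}}$ |

We know of no such Clique algorithm, even with polynomially many rounds. If none exists, the low-memory factor of [20] is optimal up to $\operatorname{poly}\log\log N$. This is a separate assumption from the cycles conjecture.

## 3 Related Work

Dhulipala, Dinitz, Łącki, and Mitrović [11] obtained bounds similar to those of [20], including $O(\log n)$ rounds with near-linear memory. Harvey, Liaw, and Liu [19] treat superlinear memory. The factors in these works are logarithmic or depend on the element frequency.

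An unconditional superconstant round lower bound for a problem in $\mathsf P$ would separate $\mathsf{NC}^1$ from $\mathsf P$ [25]. Conditional bounds have been developed for low memory. Examples are the bounds for component-stable vertex cover approximation [15] and for logspace-hard problems [23]. Behnezhad et al. [6] showed that the conjecture implies hardness for short paths, and Lemma 5.2 uses the same principle. We know of no published superconstant lower bound, even a conditional one, for approximating SetCover in linear-memory MPC with unrestricted communication and local time.

In streaming, Assadi [2] showed that $\alpha$-approximation in polylogarithmically many passes takes space about $mn^{1/\alpha}$, for $\alpha=o(\log n/\log\log n)$. His algorithm refines [10, 18], and Section 6 adapts this line of algorithms. Assadi and Sundaresan [4] settled the pass–space tradeoff for factors of at least $\log n$. Assadi and Khanna [3] proved round lower bounds for maximum coverage with a central coordinator. These lower bounds limit the information passing through one bottleneck. General MPC has no such bottleneck, since it can move the whole input in every round.

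The closest reductions come from parameterized complexity [17, 21, 22]. We borrow two ideas found there: hashing the labels, and using short lists of labels as elements. Lin and Zheng [22] also relate gap $\alpha$ on a universe of size $u$ to exact instances on a universe of size $u^{\Theta(1/\alpha)}$. The size bounds of those reductions are exponential in the number of variables. We need polynomially many variables to obtain $\log N$ rounds, and the exact exponent to obtain the threshold.

Low-degree extensions and curves are standard PCP tools [1, 5], as is the use of parallel repetition for SetCover [14].

## 4 A Reduction with Few Nodes

We reduce from the following problem.

**LookupSAT.** The input is a table $z\in\{0,1\}^L$ and a Boolean circuit $\Phi$ with at most $D$ gates, counting input gates, where $D\ge\log L$. The circuit reads a list $(i_1,\beta_1),\dots,(i_\ell,\beta_\ell)$ of addresses and bits, so $\ell\le D$. The answer is YES if $\Phi$ accepts some list in which $\beta_j=z_{i_j}$ for all $j$.

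We assume that $L$ is sufficiently large, and write $[H]=\{0,\dots,H-1\}$. We use two known theorems.

**Assignment testers [7, 12].** *There are a constant $\kappa>0$, a finite alphabet $\Sigma_0$, and a polynomial-time algorithm with the following property. Given a circuit $\Psi$ with input bits $x$, it outputs a list of two-variable constraints on $x$ and on auxiliary variables over $\Sigma_0$. Every accepted $x$ extends to an assignment satisfying all constraints. If an assignment violates less than a $\kappa$ fraction of them, then its $x$ is within relative distance $1/100$ of an accepted input.*

**Parallel repetition [24].** *For every $\nu>0$ there is $c>0$ with the following property. If a two-prover one-round game has value at most $1-\nu$ and at most $A\ge2$ pairs of answers, then its $r$-fold repetition has value at most $2^{-cr/\log A}$.*

We also need a hash family. Let $q$ be prime, $\mathbb F=\mathbb F_q$, and $\Theta=\mathbb F\times(\mathbb F\setminus\{0\})\times\mathbb F$. For $\theta=(\xi,\zeta,\zeta')\in\Theta$, $2\le H\le q$, and $v\in\mathbb F^d$, define

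$$h_{\theta,H}(v)=\Big(\zeta\sum_{i=1}^d v_i\xi^{i-1}+\zeta'\Big)\bmod H,$$

where the field element is read as an integer in $[q]$. For $v\ne v'$, the two sums agree for fewer than $d$ values of $\xi$. Distinct sums collide for at most a $1/H$ fraction of the pairs $(\zeta,\zeta')$ [8]. Hence

$$\Pr_\theta[h_{\theta,H}(v)=h_{\theta,H}(v')]\le d/q+1/H.\tag{1}$$

Shorter vectors are padded with zeros.

### 4.1 From Lookups to a Constraint System

Fix integers $a>b\ge0$. Let $d=a+b$ and $p=\lceil L^{1/d}\rceil$, and let $q\ge4dDp$ be prime. Identify the addresses with points of $[p]^d\subseteq\mathbb F^d$ by writing them in base $p$, and pad $z$ with zeros. Let $P:\mathbb F^d\to\mathbb F$ be the polynomial of degree less than $p$ in each variable that agrees with $z$ on $[p]^d$.

A *constraint system* has variables $u$ with domains $\Sigma_u$, and a list $E$ of constraints. A constraint $e$ has an ordered pair $(u,v)$ of distinct endpoints and a relation $R_e\subseteq\Sigma_u\times\Sigma_v$. It is essential that the constants in the next lemma do not depend on $d$.

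**Lemma 4.1.** *There is an absolute constant $0<c_0<1$ such that every LookupSAT instance yields a constraint system with the following properties. All exponents written $O(1)$ are absolute.*

1. *There are $q^{O(1)}$ constraints. Every domain is a subset of $\mathbb F^d$ of size at most $q^a$. The second endpoint of every constraint has a domain of size at most $q^{b+1}$.*
2. *In the YES case the system is satisfiable. In the NO case every assignment violates at least a $c_0$ fraction of the constraints.*
3. *The variables, the descriptions of their domains, and the endpoints are computable from $\Phi$ in time $q^{O(1)}$. Membership in $R_e$ can be tested in time $q^{O(1)}$ using at most one value of $P$.*

*Proof.* A *word* is a sequence $w=(w_\tau)_{\tau\in\mathbb F}$ with $w_\tau\in\mathbb F^d\times\mathbb F$. Position $\tau$ is *correct* if $w_\tau$ has the form $(v,P(v))$. A word is *valid* if $w_\tau=(\varphi(\tau),g(\tau))$ for all $\tau$, where

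- $\varphi:\mathbb F\to\mathbb F^d$ is a curve of degree less than $\ell$, and $g$ is a polynomial of degree at most $q/4$;
- $(\varphi(1),g(1)),\dots,(\varphi(\ell),g(\ell))$ is a list of addresses and bits accepted by $\Phi$.

Validity does not depend on $z$.

In the YES case, interpolate $\varphi$ through the addresses of a solution and take $g=P\circ\varphi$. Its degree is at most $dDp\le q/4$, so we obtain a valid word that is correct everywhere. In the NO case, every valid word has $g\ne P\circ\varphi$. It is therefore correct in at most $q/4$ positions.

Split $w_\tau$ into $A_\tau\in\mathbb F^a$ and $B_\tau\in\mathbb F^{b+1}$. Let $\mathrm{Enc}(w)$ consist of the bits $h_{\theta,2}(A_\tau)$ and $h_{\theta,2}(B_\tau)$ for all $\tau$ and $\theta$. By (1), distinct vectors collide with probability at most $3/4$. So if $w_\tau\ne w'_\tau$, the two encodings differ in at least $1/8$ of the bits belonging to $\tau$.

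Encodings of valid words can be recognized in time $q^{O(1)}$. For each encoded vector $v$ and each $\xi$, the bits determine $\sum_i v_i\xi^{i-1}$, which we find by trying all $q$ values. Interpolation recovers $v$. We then re-encode, compare, and check validity. Let $\Psi$ be the resulting circuit.

The variables of the system are the $A_\tau$, the $B_\tau$, the input bits $x$ of $\Psi$, and the auxiliary variables of the assignment tester for $\Psi$. Bits and $\Sigma_0$ are embedded in $\mathbb F$. There are three families of constraints:

- for each $\tau$, a constraint on $(A_\tau,B_\tau)$ saying that position $\tau$ is correct;
- for each bit of $x$, a constraint saying that it equals the corresponding hash of $A_\tau$ or $B_\tau$, with the bit as second endpoint;
- the constraints of the assignment tester.

Repeat each family so that all three have equal size. Properties 1 and 3 and the YES case follow directly.

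Let $c_0=\min\{\kappa,1/100\}/3$, and suppose that an assignment violates less than a $c_0$ fraction of the constraints. Let $w'$ be the word formed by its values of $A_\tau$ and $B_\tau$. By the third family, $x$ is within $1/100$ of $\mathrm{Enc}(w)$ for some valid $w$. By the second, $x$ is within $1/100$ of $\mathrm{Enc}(w')$. Thus $w$ and $w'$ differ in at most $0.16q$ positions. By the first family, $w'$ is correct in at least $0.99q$ positions. So $w$ is correct in at least $0.83q$ positions, and the instance is a YES instance. □

### 4.2 From the Constraint System to SetCover

Fix an integer $\alpha\ge1$ and a real $0<\eta\le1/8$. Set

$$\mu=\lceil2/\eta\rceil,\qquad J=(\alpha+1)(\mu+2),\qquad H=\left\lceil\Big(\frac{4J}{c_0\eta}\Big)^2\right\rceil.$$

Let $r$ be the least positive integer for which the parallel repetition bound, with $\nu=c_0/4$ and $A=H^3$, is at most $\eta^2/J$. Then

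$$H=\operatorname{poly}(\alpha/\eta),\qquad r=O(\log^2(\alpha/\eta)).\tag{2}$$

Neither depends on $a$ or $b$. Let $q$ be the least prime that is at least $4dDHp$, and write $h_\theta=h_{\theta,H}$. By (1), its collision probability is at most $2/H$.

**Sets.** Let $\Omega=\Theta\times E^r\times\{1,2\}^r$. For $\bar e\in E^r$ and $\bar\jmath\in\{1,2\}^r$, let $\bar u(\bar e,\bar\jmath)=(u_1,\dots,u_r)$, where $u_i$ is endpoint number $j_i$ of $e_i$.

The sets are arranged in *groups*. A group $G$ has one set $S(G,y)$ for each of its *labels* $y$. For every $(\theta,\bar e,\bar\jmath)\in\Omega$, we create $\mu+2$ new groups:

- one *variable group* for $u_1$, with labels $\Sigma_{u_1}$;
- one *tuple group* for $(\theta,\bar u(\bar e,\bar\jmath))$, with labels $[H]^r$;
- $\mu$ *selector groups* for $(\theta,\bar e)$, with labels $\sigma=(\sigma_{i,1},\sigma_{i,2})_{i=1}^r\in([H]^2)^r$.

There are $K=(\mu+2)|\Omega|$ groups. A variable or tuple generally has many groups.

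**Clauses.** A *clause* is a subcollection of the sets in variable and tuple groups. Each triple $(\theta,\bar e,\sigma)$ has the following clauses. In (C2) and (C3), $(u,v)$ denotes the endpoints of $e_i$.

- **(C1)** For each $\bar\jmath$ and each group $G$ of $(\theta,\bar u(\bar e,\bar\jmath))$:
$$\{S(G,(\sigma_{1,j_1},\dots,\sigma_{r,j_r}))\}.$$
- **(C2)** For each $i$ and each group $G'$ of $v$:
$$\{S(G',y):h_\theta(y)=\sigma_{i,2}\}.$$
- **(C3)** For each $i$, each group $G$ of $u$, each group $G'$ of $v$, and each $y_0\in\Sigma_v$:
$$\{S(G',y):y\ne y_0,\ h_\theta(y)=\sigma_{i,2}\}\ \cup\ \{S(G,x):h_\theta(x)=\sigma_{i,1},\ (x,y_0)\in R_{e_i}\}.$$

Clauses are named by the indices in these definitions, so their names do not depend on $z$.

**Elements.** Let $Z$ be a selector group for $(\theta,\bar e)$. Create an element

$$\big(Z,(\sigma^1,\Gamma^1),\dots,(\sigma^\alpha,\Gamma^\alpha)\big)$$

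for every choice of labels $\sigma^t$ of $Z$ and clauses $\Gamma^t$ of $(\theta,\bar e,\sigma^t)$, with repetitions allowed. This element belongs to the sets in $\Gamma^1\cup\dots\cup\Gamma^\alpha$ and to the sets $S(Z,\sigma)$ with $\sigma\notin\{\sigma^1,\dots,\sigma^\alpha\}$. It belongs to no others. Since $H^{2r}>\alpha$, the instance has a cover.

**Lemma 4.2.** *For every sufficiently large absolute constant $C$, we have $m\le q^{a+Cr}$ and $n\le q^{\alpha(b+Cr)}$.*

*Proof.* Since $\mu+2\le H\le q$ and $|E|=q^{O(1)}$, we have $K=q^{O(r)}$. A group has at most $\max\{q^a,H^{2r}\}$ sets, which bounds $m$. A triple has at most $2^rK+rK+rK^2q^{b+1}=q^{b+O(r)}$ clauses. Hence $n\le K\,(H^{2r}q^{b+O(r)})^\alpha$. □

The next two lemmas establish the gap.

**Lemma 4.3.** *In the YES case, $\mathrm{OPT}\le K$.*

*Proof.* Let $F$ satisfy the constraint system. From each group of a variable $u$, take the set labeled $F(u)$. From each tuple or selector group, take the set whose label lists the $h_\theta$-values of the corresponding values of $F$.

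Consider an element of a selector group $Z$, and let $\sigma$ be the label taken in $Z$. If $\sigma$ is none of $\sigma^1,\dots,\sigma^\alpha$, then $S(Z,\sigma)$ covers the element. Otherwise some $\Gamma^t$ is a clause of $(\theta,\bar e,\sigma)$, and it suffices to find a chosen set in it. This is immediate for (C1) and (C2). A clause (C3) contains $S(G',F(v))$ if $y_0\ne F(v)$, and contains $S(G,F(u))$ if $y_0=F(v)$. □

**Lemma 4.4.** *In the NO case, $\mathrm{OPT}\ge(1-4\eta)(\alpha+1)K$.*

*Proof.* Let $\mathcal C$ be a cover. We may assume that $|\mathcal C|\le(\alpha+1)K=J|\Omega|$. Call $(\theta,\bar e)$ *cheap* if there is a label $\sigma$ such that every clause of $(\theta,\bar e,\sigma)$ meets $\mathcal C$. Call such a $\sigma$ a *witness*.

*Step 1: the cost of a pair that is not cheap.* Let $Z$ be a selector group of such a pair, and suppose that $\mathcal C$ has at most $\alpha$ sets from $Z$. Choose $\sigma^1,\dots,\sigma^\alpha$ to include all their labels. For each $\sigma^t$, choose a clause $\Gamma^t$ disjoint from $\mathcal C$. The resulting element is uncovered, a contradiction. So $\mathcal C$ has at least $\alpha+1$ sets from $Z$.

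It now suffices to show that at most a $3\eta$ fraction of the pairs are cheap. Indeed, $\mu|\Omega|\ge(1-\eta)K$, so this gives

$$|\mathcal C|\ge(1-3\eta)(\alpha+1)\mu|\Omega|\ge(1-4\eta)(\alpha+1)K.$$

*Step 2: short lists.* For each variable $u$, designate a group of $u$ in which $\mathcal C$ has the fewest sets. Let $\Lambda(u)$ be the set of labels that $\mathcal C$ takes there. Define $\Lambda(\theta,\bar u)$ in the same way. Distinct points of $\Omega$ created distinct groups, so for a uniform point of $\Omega$,

$$\mathbb E\,|\Lambda(u_1)|\le J,\qquad \mathbb E\,|\Lambda(\theta,\bar u)|\le J.\tag{3}$$

Here $u_1$ is a random endpoint of a random constraint, and is independent of $\theta$.

Call $u$ *$\theta$-bad* if $h_\theta$ is not injective on $\Lambda(u)$. For fixed $u$, this has probability at most

$$\min\{1,|\Lambda(u)|^2/H\}\le|\Lambda(u)|/\sqrt H.$$

By (3), $u_1$ is $\theta$-bad with probability at most $J/\sqrt H\le c_0\eta/4$. Call $\theta$ *good* if, given $\theta$, this probability is at most $c_0/4$. By Markov's inequality, all but an $\eta$ fraction of the $\theta$ are good. For a good $\theta$, at most a $c_0/2$ fraction of the constraints have a $\theta$-bad endpoint.

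*Step 3: a game on hash values.* Fix a good $\theta$. Say that a constraint $e$ on $(u,v)$ *allows* $(s_1,s_2)\in[H]^2$ if it has a $\theta$-bad endpoint, or if there are $x\in\Lambda(u)$ and $y\in\Lambda(v)$ with

$$h_\theta(x)=s_1,\qquad h_\theta(y)=s_2,\qquad (x,y)\in R_e.$$

In the game, the verifier sends a random constraint to the first prover and a random endpoint of it to the second. The provers win if the first answers an allowed pair and the second answers the entry of that pair for its endpoint.

Consider a deterministic strategy $f$ of the second prover. If $u$ is not $\theta$-bad and $\Lambda(u)$ contains a label with hash $f(u)$, let $F(u)$ be this unique label. Otherwise choose $F(u)\in\Sigma_u$ arbitrarily. If a constraint has no $\theta$-bad endpoint and allows $(f(u),f(v))$, then $F$ satisfies it. By Lemma 4.1, at least a $c_0/2$ fraction of the constraints therefore do not allow $(f(u),f(v))$. On each of these, the provers lose for at least one endpoint. The game has value at most $1-c_0/4$, so its $r$-fold repetition has value at most $\eta^2/J$.

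*Step 4: witnesses give allowed answers.* Let $\sigma$ be a witness for $(\theta,\bar e)$. We claim that each $e_i$ allows $(\sigma_{i,1},\sigma_{i,2})$. We may assume that neither of its endpoints $u,v$ is $\theta$-bad. Let $G$ and $G'$ be their designated groups.

Clause (C2) gives $y_0\in\Lambda(v)$ with $h_\theta(y_0)=\sigma_{i,2}$. Consider clause (C3) for this $y_0$. Its first part is disjoint from $\mathcal C$, because $h_\theta$ is injective on $\Lambda(v)$. Its second part therefore supplies $x\in\Lambda(u)$ with $h_\theta(x)=\sigma_{i,1}$ and $(x,y_0)\in R_{e_i}$. This proves the claim.

*Step 5: few pairs are cheap.* In the repeated game, let the first prover answer $\bar e$ with a witness whenever $(\theta,\bar e)$ is cheap. Let the second answer $\bar u$ with a uniformly random member of $\Lambda(\theta,\bar u)$ whenever this list is nonempty. All other answers are arbitrary.

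Suppose that $(\theta,\bar e)$ is cheap. By (C1), for every $\bar\jmath$, the list $\Lambda(\theta,\bar u(\bar e,\bar\jmath))$ contains the answer that matches the witness. If this list has size at most $J/\eta$, then by Step 4 the provers win with probability at least $\eta/J$. Comparing with Step 3 gives, for every good $\theta$,

$$\Pr_{\bar e,\bar\jmath}\big[(\theta,\bar e)\text{ is cheap and }|\Lambda(\theta,\bar u)|\le J/\eta\big]\le\eta.$$

For a uniform point of $\Omega$, the list is longer than $J/\eta$ with probability at most $\eta$, by (3). Also, $\theta$ fails to be good with probability at most $\eta$. So at most a $3\eta$ fraction of the pairs are cheap. □

It remains to balance $m$ against $n$ and to build the instance in MPC.

**Theorem 4.5.** *There is an absolute integer constant $C$ with the following property. Let $\alpha\ge1$ and $b\ge0$ be integers, let $0<\eta\le1/8$, and let $H$ and $r$ be as above. Put*

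$$a=\alpha(b+Cr),\qquad d=a+b,\qquad Q=16dDH\,L^{1/d},$$

*and suppose that $Q^d\le L^2$. In $O(1)$ rounds, with $O(\sqrt L)$ words per machine and $\operatorname{poly}(L)$ machines, a LookupSAT instance can be transformed into a SetCover instance and an integer $K$ such that*

- *$\sqrt L\le N\le2Q^{a+Cr}$;*
- *$\mathrm{OPT}\le K$ in the YES case;*
- *$\mathrm{OPT}\ge(1-4\eta)(\alpha+1)K$ in the NO case.*

*Proof.* Bertrand's postulate and $p\le2L^{1/d}$ give $q\le Q$. The groups of the variables $A_\tau$ give $m\ge q^a\ge\sqrt L$. The other listed properties follow from Lemmas 4.2–4.4.

To build the instance, first compute all $q^d\le L^2$ values of $P$. By Lagrange interpolation, each value is a sum of $L$ terms, and each term depends on one bit of $z$. This takes $O(1)$ rounds.

A set or an element has a name of $O(d\log q)=O(\log L)$ bits. Assign a machine to every pair of strings of this length, and give it a copy of $\Phi$. The machine checks whether its strings name a set and an element. If so, it decides their incidence by inspecting $\alpha$ clauses. By Lemma 4.1, this needs at most $\alpha$ values of $P$. The names determine which values these are, so they are fetched simultaneously. Finally, sorting renumbers the valid names.

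Since $\alpha,r,d,H\le q$, the local computation uses space $q^c$ for an absolute constant $c$. Take $C\ge4c$. Then $d\ge4c$, and so $q^c\le\sqrt L$. □

## 5 Lower Bounds in Linear-Memory and Superlinear-Memory MPC

We first show that a good approximation on large machines solves LookupSAT on small ones.

**Lemma 5.1.** *Fix an integer $\alpha\ge1$ and constants $0\le\delta<1/\alpha$ and $0<\epsilon<1$. Suppose that SetCover has a $T(N)$-round $(\alpha+1-\epsilon)$-approximation with $N^{1+\delta}\operatorname{polylog}N$ words per machine. Then, for some constant $\gamma>0$, LookupSAT with $D\le L^\gamma$ can be solved with high probability in $O(T(L))$ rounds with $O(L^{1-\gamma})$ words per machine.*

*Proof.* Set $\eta=\epsilon/(5(\alpha+1))$. This fixes $H$ and $r$. As a function of $b$,

$$d-(1+\delta)(a+Cr)=(1-\alpha\delta)b-O(1).$$

Since $\alpha\delta<1$, we can fix a constant $b$ for which this quantity is at least $3$. Let $\gamma=1/d^2$ and $D=\lfloor L^\gamma\rfloor$. Then $Q=O(L^{(d+1)/d^2})$, so $Q^d\le L^2$ and Theorem 4.5 applies. The instance it produces satisfies

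$$N^{1+\delta}=O(Q^{d-3})=O\big(L^{(d+1)(d-3)/d^2}\big)=O(L^{1-2/d}).$$

The approximation algorithm therefore runs within $O(L^{1-1/d})$ words per machine.

Answer YES if its output has at most $(\alpha+1-\epsilon)K$ sets. Since $(1-4\eta)(\alpha+1)>\alpha+1-\epsilon$, this is correct whenever the algorithm succeeds. Run $O(\log L)$ independent copies on separate machines and take the majority. □

The next lemma connects LookupSAT to the conjecture.

**Lemma 5.2.** *Under the hypothesis of Lemma 5.1, one $V$-vertex cycle can be distinguished from two $V/2$-vertex cycles with high probability in $O(T(V^2))$ rounds, with $O(V^{1-\gamma/2})$ words per machine.*

*Proof.* Number the $2V$ oriented edges. Let $f$ be the permutation that maps $(u,v)$ to the oriented edge $(v,w)$ with $w\ne u$. Its table is computed by sorting. The orbits of $f$ have length $V$ for one cycle and $V/2$ for two cycles. It thus suffices to test whether $f^{V/2}$ is the identity.

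Write $V/2$ in base $B=\lceil V^{\gamma/2}\rceil$, using $O(1/\gamma)$ digits. Start with $g$ equal to the identity. For each digit $c$, from the most significant, replace $g$ by $f^c\circ g^B$. At the end, $g=f^{V/2}$.

For one replacement, let $z$ consist of the tables of $f$ and $g$, so $L=\Theta(V\log V)$. Each bit of the new table is determined by a walk that reads fewer than $2B$ entries of $z$. Let $\Phi$ check that its list contains exactly the addresses this walk would read, given the bits in the list, and that the resulting bit is $1$. This circuit has $B\operatorname{polylog}V\le L^\gamma$ gates, and the answer to the LookupSAT instance is the desired bit. Apply Lemma 5.1 to all $O(V\log V)$ bits in parallel, and take a union bound. □

Clique reduces to LookupSAT directly. For a simple graph with $I$ edges, let $z$ list both orientations of every edge, so $L=\Theta(I\log I)$. The circuit reads one record for each pair $1\le i<j\le k$. It checks that the records have the form $(v_i,v_j)$ for a common sequence $v_1,\dots,v_k$. This takes $k^2\operatorname{polylog}I$ gates.

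**Theorem 5.3.** *Suppose that a $T(N)$-round MPC algorithm approximates SetCover either*

1. *within a constant factor, with $N\operatorname{polylog}N$ words per machine, or*
2. *within $\lceil1/\delta\rceil-\epsilon$, with $N^{1+\delta}\operatorname{polylog}N$ words per machine, for constants $\delta,\epsilon\in(0,1)$.*

*If $T(N)=o(\log N)$, then the 1-vs-2 cycles conjecture is false. Moreover, for any $T$, there is a constant $\gamma'>0$ such that $k$-Clique with $k\le I^{\gamma'}$ is solvable in $O(T(I^2))$ rounds with $O(I^{1-\gamma'})$ words per machine.*

*Proof.* In the first case, apply Lemma 5.1 with $\delta=0$ and $\alpha$ at least the given factor. In the second, take $\alpha=\lceil1/\delta\rceil-1$, which satisfies $1\le\alpha<1/\delta$. Lemma 5.2 gives the claim about the conjecture. The reduction from Clique gives the last claim, with $\gamma'=\gamma/3$. □

**Corollary 5.4.** *Under the conjecture, no Congested Clique algorithm with $N\operatorname{polylog}N$ words of memory per node approximates minimum dominating set on $N$-node graphs within a constant factor in $o(\log N)$ rounds.*

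*Proof.* In the incidence graph of a SetCover instance, join all set nodes into a clique. Every cover is a dominating set. Conversely, replacing each element of a dominating set by a set that contains it gives a cover that is no larger. Simulate each node by one machine and apply Theorem 5.3. □

### 5.1 Growing Approximation Factors

Theorem 4.5 also allows $\alpha$ to grow with $L$.

**Theorem 5.5.** *Let $k\le\log^cI$ for a constant $c$.*

1. *Suppose that, for a constant $\delta<1$, SetCover has a $T(N)$-round $\frac{\log N}{(\log\log N)^4}$-approximation with $O(N^\delta)$ words per machine. Then $k$-Clique is solvable in $O(T(I^2))$ rounds with $I^{1-\Omega(1)}$ words per machine.*
2. *Suppose that SetCover has a $T(N)$-round $\frac{\sqrt{\log N}}{(\log\log N)^2}$-approximation with $N\operatorname{polylog}N$ words per machine. Then $k$-Clique is solvable in $O(T(I^2))$ rounds with $O(I/2^{\sqrt{\log I}})$ words per machine.*

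*Proof.* The LookupSAT instance for Clique has $L=\Theta(I\log I)$ and $D=\operatorname{polylog}L$. Take $\eta=1/8$, so the gap in Theorem 4.5 is $(\alpha+1)/2$. In both parts $\alpha\le\log L$. Hence (2) gives $H=\operatorname{polylog}L$ and $r=O((\log\log L)^2)$.

For the first part, take $\alpha=\lceil3\log L/(\log\log L)^4\rceil$ and $b=0$. Then $d=C\alpha r=O(\log L/(\log\log L)^2)$, so $Q^d=L^{1+o(1)}$. It follows that

$$N\le2Q^{d(1+1/\alpha)}=L^{1+o(1)}.$$

The gap exceeds the assumed factor, and the memory used is $O(N^\delta+\sqrt L)=I^{1-\Omega(1)}$.

For the second part, take $\alpha=\lceil3\sqrt{\log L}/(\log\log L)^2\rceil$ and $b=3Cr$. Then $d\le7C\alpha r=O(\sqrt{\log L})$, so again $Q^d=L^{1+o(1)}$. Since $a+Cr=d-2Cr$,

$$\log N\le\log L-\frac{2\log L}{7\alpha}+O\big(\sqrt{\log L}\,\log\log L\big)\le\log L-\Omega\big(\sqrt{\log L}\,(\log\log L)^2\big).$$

The gap again exceeds the assumed factor, and $N\operatorname{polylog}N+\sqrt L=O(I/2^{\sqrt{\log I}})$. □

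## 6 A Matching Algorithm

The upper bound combines set sampling and element sampling, following the streaming algorithms of [2, 10, 18]. We include the proof to confirm that the leading constant is preserved in MPC.

Fix an integer $1\le\alpha\le\log N$. Let $\lambda=N^{1/\alpha}$ and $\rho=1/(2\log N)$. We run Algorithm 1 in parallel for all powers of two $k\le2m$, each with its own leader. A run is abandoned if it would exceed the memory bound. We return the smallest cover found.

> **Algorithm 1: SetCover with a guess $k$ for $\mathrm{OPT}$**
>
> 1. Add $\lfloor\rho k\rfloor$ independent, uniformly random sets to the solution.
> 2. Let $y=\lceil5k\lambda\ln N\rceil$. Repeat $\alpha$ times:
>    - Let $U$ be the set of uncovered elements. If $|U|\le y$, let $Y=U$. Otherwise let $Y$ consist of $y$ independent uniform samples from $U$.
>    - Send all edges incident to $Y$ to the leader.
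>    - The leader finds a minimum cover of $Y$ by exhaustive search and adds it to the solution.

**Theorem 6.1.** *With high probability, this algorithm returns an $(\alpha+1/\log N)$-approximate set cover in $O(\alpha)$ rounds, using $O(N^{1+1/\alpha}\log^3N)$ words per machine and exponential local time.*

*Proof.* Each iteration takes $O(1)$ rounds by sorting. Consider the run with $\mathrm{OPT}\le k<2\,\mathrm{OPT}$.

After Line 1, with high probability every uncovered element lies in at most $t=8m\ln N/(\rho k)$ sets. This is trivial if $\rho k<1$. Otherwise at least $\rho k/2$ sets are sampled, and an element in more than $t$ sets is missed with probability at most $N^{-4}$. The leader thus receives at most $yt=O(m\lambda\log^3N)$ edges per iteration.

Each iteration adds at most $\mathrm{OPT}\le k$ sets. There are at most $N^k$ subcollections of at most $k$ sets. One that leaves more than $|U|/\lambda$ elements of $U$ uncovered covers $Y$ with probability at most $e^{-y/\lambda}\le N^{-5k}$. So, with probability at least $1-N^{-4}$, an iteration shrinks $U$ by a factor of at least $\lambda$.

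After $\alpha-1$ iterations we have $|U|\le\lambda\le y$, and the last iteration covers all of $U$. The solution has at most $\rho k+\alpha\,\mathrm{OPT}\le(\alpha+1/\log N)\,\mathrm{OPT}$ sets. □

Taking $\alpha=\lceil1/\delta\rceil$ matches Theorem 5.3. Taking $\alpha=\lceil\log N/\log\log N\rceil$ gives an $O(\log N/\log\log N)$-approximation with $O(N\log^4N)$ words per machine.

## 7 Conclusion and Future Work

Under the 1-vs-2 cycles conjecture, the approximation threshold of SetCover in $o(\log N)$ rounds is $\lceil1/\delta\rceil$ with memory $N^{1+\delta}\operatorname{polylog}N$. With linear memory, no constant factor is achievable in that many rounds.

Our results do not decide whether an $O(\log n)$-approximation is possible in $o(\log N)$ rounds with $O(N)$ memory, as asked in [20]. They also leave a gap for near-linear memory. Theorem 5.5 gives evidence of hardness up to a factor of about $\sqrt{\log N}$, while Theorem 6.1 achieves $O(\log N/\log\log N)$. The loss comes from the length of the low-degree extension, so a shorter encoding of the table might close this gap.
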